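# Clustering by Orthogonal NMF and Singular Value Shrinkage: Sharp Recovery Thresholds under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The orthogonal non-negative matrix factorization (ONMF) model describes each sample as a positive multiple of one of $K$ centroids. It contains the K-means model as the case of equal multiples. In this paper, we determine when the clusters of either model can be recovered exactly from $N$ samples with $M$ features and isotropic Gaussian noise of known variance. The answer is given by $K$ *effective centroids*, which depend on $M$ and on the whole Gram matrix of the true centroids. They assign a margin $d_j$ to each sample. Suppose that $K$ is fixed and that the squared margins in each cluster sum to $\omega(N)$. If $\sum_j e^{-d_j^2/2}$ is polynomially small in $N$, then singular value shrinkage followed by approximate ONMF (or K-means, for equal multiples) recovers all labels in polynomial time. If the sum is polynomially large, then no estimator succeeds on all nearby instances whose centroids have unknown orientation and unrestricted signs. No further condition is placed on the dimension, on the rank or conditioning of the centroids, or on the sample scales. For Gaussian mixtures, the known sharp thresholds are the worst case of this criterion. We also give an instance far above the threshold on which ONMF and K-means fail when solved exactly on the raw data.

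## I. Introduction

The ONMF model approximates a data matrix by $\mathbf{WH}$, where $\mathbf H$ is non-negative and has orthogonal rows [2], [3]. Each sample is thereby assigned to a ray rather than to a point. This is appropriate when the magnitude of a sample, such as the length of a document, says little about its cluster.

Wang, Chang, Cui and Pang [1] developed non-convex penalty methods for this model and tested them on noisy data with more features than samples. They found that ONMF can be much more accurate than K-means, and that dimension reduction can greatly improve both. They named joint dimension reduction and clustering as a direction for research. Their theory concerns stationary points, so the statistical questions behind these experiments remain. When can the clusters be recovered at all? Does ONMF reach that limit? How should the dimension be reduced? We answer these questions for Gaussian noise.

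### A. Related Works

The worst-case guarantees for ONMF concern its objective value. They include an additive approximation scheme for fixed $K$ [4] and a constant-factor approximation [5].

Recovery is better understood for Gaussian mixtures, where all samples of a cluster have the same mean. Let $\Delta$ be the smallest distance between two means. In moderate dimension, Lloyd's algorithm with a good initial point [6] and spectral clustering [7] attain the optimal error exponent $\Delta^2/8$. Reference [8] obtained an exponent valid in every dimension, up to a constant factor. For two symmetric clusters, the sharp threshold for exact recovery in every dimension was found in [9], and a spectral method attains it [10]. The closest earlier result is that of Chen and Yang [11]. For $K$ clusters of equal size and unit noise variance, they established the threshold

$$
\Delta^2=4\log N\left(1+\sqrt{1+\frac{KM}{N\log N}}\right). \tag{1}
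$$

This threshold is sharp for the least favorable arrangement of the means. It does not determine the threshold of a given arrangement. Reference [12] studies a related dependence on geometry that is caused by anisotropic noise.

Unknown sample scales have been studied in degree-corrected block models for networks [13] and tensors [14]. We are not aware of a sharp threshold for the ONMF model in high dimension.

### B. Contributions

Normalize $\mathbf{HH}^\top=\mathbf I$ and let $\mathbf G=\mathbf W^\top\mathbf W$. Our main finding is that clustering with the unknown centroids $\mathbf W$ has the same error exponents as classification with the known centroids $\mathbf G(\mathbf G+M\mathbf I)^{-1/2}$. We assume isotropic Gaussian noise of unit variance, and that the squared margins in each cluster sum to much more than $N$.

- Theorem 1 bounds the error probability of every individual sample under a polynomial-time method. The bound is non-asymptotic and allows linearly dependent centroids.
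- Theorem 2 gives matching local minimax lower bounds for fixed $K$ and centroids of unknown orientation. Corollary 1 states the resulting threshold. For Gaussian mixtures with equal cluster sizes, it is never more demanding than (1) and can be far less demanding.
- Proposition 2 gives an instance on which the global minimizers of ONMF (with unconstrained $\mathbf W$) and of K-means both fail, although every squared margin is at least of order $N$.

Several tools come from earlier work. The shrinkage function is that of Efron and Morris [15]; see [16] for optimal shrinkage in denoising. Rotation invariance of the noise part of a singular vector was used in [17] and, for clustering, in [7]. Lower bounds through a Gaussian prior on the centroids appear in [9]. The reduction of ONMF to weighted K-means is from [5].

**Synopsis:** Section II defines the models and the margins. Section III presents the method and its guarantee. Section IV gives the lower bounds, and Section V concludes. The proofs are in the appendices.

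**Notation:** The $j$th column of $\mathbf A$ is $\mathbf a_j$, and $\mathbf e_j$ is a standard basis vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf A^\dagger$ for the pseudo-inverse, and $\preceq$ for the semidefinite order. Also, $x_+=\max\{x,0\}$. Limits are taken as $N\to\infty$, and $M$ may depend on $N$ arbitrarily.

## II. Data Model and Effective Centroids

### A. K-Means and ONMF Models

We observe

$$
\mathbf X=\mathbf W\mathbf H+\mathbf V\in\mathbb R^{M\times N},\qquad \mathbf H\ge \mathbf 0,\quad \mathbf H\mathbf H^\top=\mathbf I_K, \tag{2}
$$

where $K\ge2$ is known and $\mathbf V$ has independent $\mathcal N(0,1)$ entries. Each column of $\mathbf H$ has exactly one non-zero entry. Thus $\mathbf h_j=\theta_j\mathbf e_k$ with $\theta_j>0$ when sample $j$ belongs to cluster $\mathcal C_k$. We write $n_k=|\mathcal C_k|$. *Exact recovery* means finding the partition $\{\mathcal C_k\}$.

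We consider two models.

- In the **ray model**, the scales $\theta_j$ are arbitrary and unknown.
- In the **equal-scale model**, $\theta_j=n_k^{-1/2}$ on $\mathcal C_k$. This is a Gaussian mixture with means $\mathbf w_k/\sqrt{n_k}$.

The ONMF problem is

$$
\min_{\hat{\mathbf W},\hat{\mathbf H}}\ \|\mathbf X-\hat{\mathbf W}\hat{\mathbf H}\|_F^2\quad\text{s.t. } \hat{\mathbf H}\ge\mathbf 0 \text{ has at most one non-zero entry per column}. \tag{3}
$$

As in [1], the rows of $\hat{\mathbf H}$ need not be normalized. As in [18], $\hat{\mathbf W}$ is unconstrained, since $\mathbf X$ can have negative entries. K-means is the special case in which every $\hat{\mathbf h}_j$ is a standard basis vector.

### B. Effective Centroids and Margins

**Definition 1 (Effective centroids).** Let $\mathbf G=\mathbf W^\top\mathbf W$. The effective centroids are the columns of

$$
\overline{\mathbf W}=\mathbf G(\mathbf G+M\mathbf I)^{-1/2}\in\mathbb R^{K\times K}.
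$$

Each singular value $s$ of the signal is thus replaced by $s^2/\sqrt{s^2+M}$. Directions with $s^2\gg M$ are preserved, and weaker directions are discounted. We call $\|\overline{\mathbf W}\boldsymbol\delta\|$ the *effective length* of $\boldsymbol\delta\in\mathbb R^K$.

We will also meet pairs for which $\mathbf{HH}^\top=\boldsymbol\Lambda$ is diagonal but is not the identity. Normalizing to $(\mathbf W\boldsymbol\Lambda^{1/2},\boldsymbol\Lambda^{-1/2}\mathbf H)$ shows that the squared effective length of $\boldsymbol\delta$ is then

$$
\boldsymbol\delta^\top\mathbf G(\mathbf G+M\boldsymbol\Lambda^{-1})^{-1}\mathbf G\boldsymbol\delta . \tag{4}
$$

**Definition 2 (Alternative and margin).** Let $j\in\mathcal C_k$.

- In the ray model, let $\overline{\mathbf w}_l$, $l\ne k$, form the smallest angle $\psi_k\in[0,\pi]$ with $\overline{\mathbf w}_k$. Put $\mathbf h_j'=\theta_j(\|\overline{\mathbf w}_k\|/\|\overline{\mathbf w}_l\|)\mathbf e_l$. Here we assume that no centroid is zero.
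- In the equal-scale model, let $\overline{\mathbf w}_l/\sqrt{n_l}$, $l\ne k$, be closest to $\overline{\mathbf w}_k/\sqrt{n_k}$. Put $\mathbf h_j'=\mathbf e_l/\sqrt{n_l}$.

We call $l$ the *nearest cluster* of $k$, and $\mathbf h_j'$ the *alternative* of sample $j$. The margin of sample $j$ and the total margins of the clusters are

$$
d_j=\tfrac12\|\overline{\mathbf W}(\mathbf h_j'-\mathbf h_j)\|,\qquad D_k^2=\sum_{j\in\mathcal C_k}d_j^2,\qquad D=\min_kD_k .
$$

In both models $d_j=\theta_jD_k$. In the ray model, $D_k=\|\overline{\mathbf w}_k\|\sin(\psi_k/2)$.

Our standing asymptotic assumption is $D^2/N\to\infty$. For a fixed number of clusters of comparable sizes, it says that the mean squared margin of each cluster diverges. The threshold for exact recovery is of the larger order $\log N$.

> **Observation:** If $\mathbf W\boldsymbol\delta\neq\mathbf 0$, then
> $$\|\overline{\mathbf W}\boldsymbol\delta\|^2\ \ge\ \frac{\|\mathbf W\boldsymbol\delta\|^4}{\|\mathbf W\boldsymbol\delta\|^2+M\|\boldsymbol\delta\|^2}, \tag{5}$$
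> with equality if and only if $\boldsymbol\delta$ is an eigenvector of $\mathbf G$.

This is the Cauchy–Schwarz inequality for $\overline{\mathbf W}\boldsymbol\delta$ and $(\mathbf G+M\mathbf I)^{1/2}\boldsymbol\delta$. For $\boldsymbol\delta=\mathbf h_j'-\mathbf h_j$, the right side involves only two clusters. The left side also counts what the other clusters reveal about the direction that separates these two.

## III. Proposed Shrinkage Method

---

**Algorithm 1.** Clustering after singular value shrinkage, with parameter $\epsilon>0$.

1. Compute the $K$ leading singular triples $(\sigma_i,\mathbf p_i,\mathbf q_i)$ of $\mathbf X$, omitting zero singular values.
2. Put $\tilde\sigma_i=\sigma_i-M/\sigma_i$. Keep the indices with $\tilde\sigma_i\ge\sqrt N/\epsilon$, and form $\tilde{\mathbf X}=\sum_{i\text{ kept}}\tilde\sigma_i\mathbf p_i\mathbf q_i^\top$.
3. Find a feasible pair of (3), with unit columns $\hat{\mathbf w}_k$, such that
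$$\|\tilde{\mathbf X}-\hat{\mathbf W}\hat{\mathbf H}\|_F^2\le 80KN. \tag{6}$$
4. Assign sample $j$ to a cluster $k$ that maximizes $\hat{\mathbf w}_k^\top\tilde{\mathbf x}_j$.

For the equal-scale model, Step 3 instead finds a K-means solution satisfying (6), and Step 4 selects the nearest center.

---

The next proposition shows that Step 2 produces the effective centroids and leaves about one unit of noise in each of at most $K$ coordinates. It holds for every $\mathbf W$.

**Proposition 1.** *Let $\epsilon\le1/100$ and $K\le\epsilon^2N$. Write $\tilde{\mathbf X}=\mathbf A\mathbf H+\mathbf Z$ with $\mathbf A=\tilde{\mathbf X}\mathbf H^\top$. There is an event $\mathcal E$ of probability at least $1-8e^{-\epsilon^2N/2}$ with the following properties.*

*(a) On $\mathcal E$, some $\mathbf B\in\mathbb R^{M\times K}$ satisfies $\mathbf B^\top\mathbf B=\overline{\mathbf W}^\top\overline{\mathbf W}$ and $\|\mathbf A-\mathbf B\|\le2\sqrt N/\epsilon$.*

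*(b) On $\mathcal E$, $\|\mathbf Z\|\le(1+16\epsilon)\sqrt N$ and $\|\mathbf Z\|_F^2\le2KN$.*

*(c) For all $j$ and $x\ge0$,*
$$\Pr(\mathcal E,\ \|\mathbf z_j\|\ge x)\le\exp\left(-\tfrac12\big((1-17\epsilon)x-\sqrt K\big)_+^2\right).$$

The proof is in Appendix A. It leads to the following guarantee, which is proved in Appendix B.

**Theorem 1.** *Consider either model. Let $\epsilon\le1/100$ and $K\le\epsilon^2N$, and assume*

$$
D\ge\epsilon^{-1}\big(2\epsilon^{-1}+11\sqrt K\big)\sqrt N . \tag{7}
$$

*On $\mathcal E$, Step 3 can be carried out in polynomial time. Whichever solution of (6) is used, the output clusters can be renamed so that, for every $j$,*

$$
\Pr(\mathcal E,\ \text{sample } j\text{ is misclassified})\le\exp\left(-\tfrac12\big((1-22\epsilon)d_j-\sqrt K\big)_+^2\right). \tag{8}
$$

*In particular, fix $K$ and $\gamma\in(0,1)$. If $D^2/N\to\infty$ and $\sum_je^{-d_j^2/2}\le N^{-\gamma}$, then Algorithm 1 with $\epsilon=\gamma/100$ achieves exact recovery with probability tending to one.*

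**Remark 1 (On the choice of the solver).** Step 3 is a problem in at most $K$ dimensions, and it need not be solved optimally. Condition (6) can be checked from the data. Hence any heuristic, including the penalty methods of [1] with unconstrained $\hat{\mathbf W}$, inherits Theorem 1 whenever its output satisfies (6). We do not claim that these methods always reach (6).

**Remark 2 (On the need for rays).** K-means cannot replace ONMF when the scales vary. Take $M=K=2$ and four equal groups with means $t\mathbf e_1$, $5t\mathbf e_1$, $t\mathbf e_2$ and $5t\mathbf e_2$. In units of $Nt^2/4$, the partition into the two rays has noiseless K-means cost $16$. Isolating the group at $5t\mathbf e_1$ costs only $44/3$. Increasing $t$ therefore does not help K-means.

## IV. Limits of Exact Recovery

A lower bound must range over several instances, since an estimator could otherwise output the answer without reading the data. We use a small neighborhood of the given instance.

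**Definition 3 (Neighborhood).** Let $\mathcal J$ be a set of samples, $\eta\in(0,1/2)$, and $\zeta=(M+N)^{-1/3}$. The set $\mathcal U_\eta(\mathcal J)$ consists of all pairs $(\mathbf W^\circ,\mathbf H^\circ)$ such that

- $(1-\zeta)\mathbf G\preceq\mathbf W^{\circ\top}\mathbf W^\circ\preceq(1+\zeta)\mathbf G$;
- $\mathbf H^\circ$ is obtained from $\mathbf H$ by replacing at most $\eta N$ columns in $\mathcal J$ by their alternatives;
- $\|\mathbf H^\circ\mathbf H^{\circ\top}-\mathbf I\|\le\eta$.

The estimators below may depend on $\mathbf G$, $\mathbf H$ and $\mathcal J$. They know the geometry of the centroids and two candidates for every column, but not the orientation of the centroids in $\mathbb R^M$.

**Theorem 2.** *Consider either model. Fix $K$, $\eta$ and $\gamma\in(0,1)$, and assume $D^2/N\to\infty$.*

*(a) If $\sum_{j\in\mathcal J}e^{-d_j^2/2}\ge N^\gamma$, then every sequence of estimators satisfies*
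$$\inf_{\mathcal U_\eta(\mathcal J)}\Pr(\text{exact recovery})\to0 .$$

*(b) Let $j\in\mathcal J$ satisfy $d_j\to\infty$ and $d_j^2\le2\log N$. Even when given all other labels, every estimator misclassifies $j$ with probability at least $e^{-(1+o(1))d_j^2/2}$ on some member of $\mathcal U_\eta(\mathcal J)$.*

The proof is in Appendix C. Part (b) shows that the exponent in (8) is optimal, sample by sample, as $\epsilon\to0$. The next result, proved in Appendix D, places the upper and lower bounds on the same set of instances.

**Corollary 1 (Sharp threshold).** *Fix $K$ and $\gamma\in(0,1)$, assume $D^2/N\to\infty$, and let $d_\star=\min_jd_j$. Suppose that two mutually nearest clusters contain a set $\mathcal J$ of $N^{1-o(1)}$ samples with margin $(1+o(1))d_\star$. For all sufficiently small fixed $\eta$ and $\epsilon$, the following hold.*

- *If $d_\star^2\ge(2+\gamma)\log N$, Algorithm 1 achieves exact recovery with probability tending to one, uniformly on $\mathcal U_\eta(\mathcal J)$.*
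- *If $d_\star^2\le(2-\gamma)\log N$, the worst-case success probability of every estimator on $\mathcal U_\eta(\mathcal J)$ tends to zero.*

**Remark 3 (Comparison with existing thresholds).** For a Gaussian mixture with all cluster sizes of order $N$, the closest pair of clusters provides the set $\mathcal J$. The threshold is

$$
\min_{k\ne l}\left\|\frac{\overline{\mathbf w}_k}{\sqrt{n_k}}-\frac{\overline{\mathbf w}_l}{\sqrt{n_l}}\right\|^2=8\log N . \tag{9}
$$

For equal sizes, (5) bounds the left side from below by $\Delta^4/(\Delta^2+2KM/N)$. Setting this bound equal to $8\log N$ gives exactly (1). Equality holds for two symmetric clusters and for a centered regular simplex, so (9) recovers the thresholds of [9] and [11].

For other geometries, the gap can be large, and it also affects the ONMF objective.

**Proposition 2.** *Let $N=3n$, where $n$ is a power of two, and let $M=N^5$. Take three clusters of size $n$ with means $M\mathbf e_1$, $M\mathbf e_1+\sqrt N\mathbf e_2$ and $M\mathbf e_2$. In both models $d_\star^2=(1/4+o(1))N$, and Algorithm 1 with $\epsilon=1/100$ achieves exact recovery with probability $1-e^{-\Omega(N)}$. However, with probability tending to one, the true partition is optimal for neither (3) nor K-means on $\mathbf X$.*

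The proof is in Appendix E. On this instance, a better optimization method for (3) would not give exact recovery.

**Remark 4 (On the sign of the centroids).** Theorem 1 holds whether or not $\mathbf W\ge\mathbf 0$. The neighborhood in Theorem 2 contains centroids with negative entries. The theorem therefore does not exclude a gain from prior knowledge of non-negativity or sparsity in the feature coordinates.

## V. Conclusion

Under isotropic Gaussian noise of known variance, for fixed $K$ and $D^2/N\to\infty$, the effective centroids determine the threshold for exact recovery in both the ONMF model and the Gaussian mixture model. Singular value shrinkage followed by a coarse solution of the clustering problem attains this threshold in every dimension. Solving the problem exactly on the raw data need not attain it. Non-Gaussian noise, clusters with $D_k^2=O(N)$, and lower bounds for growing $K$ remain open.

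## Appendix A: Proof of Proposition 1

We use three published facts.

- **(F1)** [20] For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the bounds $\sigma_{\max}\le\sqrt a+\sqrt b+t$ and $\sigma_{\min}\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$.
- **(F2)** [21] Matrices of equal rank satisfy $\|\mathbf X^\dagger-\mathbf X_0^\dagger\|\le3\|\mathbf X^\dagger\|\|\mathbf X_0^\dagger\|\|\mathbf X-\mathbf X_0\|$.
- **(F3)** [22] Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^n$, with $K<n$. For $\beta>1$, $\Pr(\sum_{i\le K}u_i^2\ge\beta K/n)\le e^{K(1-\beta+\log\beta)/2}$. Since $\log\beta\le2(\sqrt\beta-1)$, this is at most $e^{-K(\sqrt\beta-1)^2/2}$.

Complete the rows of $\mathbf H$ to an orthonormal basis by the rows of $\mathbf H_\perp$. Put $\mathbf X_1=\mathbf{XH}^\top$ and $\mathbf X_2=\mathbf{XH}_\perp^\top=\mathbf{VH}_\perp^\top$. Then $\mathbf X_2$ is standard Gaussian and independent of $\mathbf X_1$. Let $\boldsymbol\Pi$ be the projection onto the range of $\mathbf X_1$.

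Let $\mathcal E$ be the event that

$$
\|\mathbf V\|\le\sqrt M+2\sqrt N,\quad\|\mathbf X_2^\top\mathbf X_2-M\mathbf I\|\le4\sqrt{MN}+4N,\quad\|\boldsymbol\Pi\mathbf X_2\|\le(1+2\epsilon)\sqrt N, \tag{10}
$$

and, if $M>100N$, that some $\mathbf O$ satisfies

$$
\mathbf O^\top\mathbf O=\mathbf I_N,\qquad\mathbf O^\top\mathbf W=\mathbf 0,\qquad\|\mathbf V-\sqrt M\mathbf O\|\le6\sqrt N. \tag{11}
$$

The bounds (10) follow from (F1) with $t=\epsilon\sqrt N$. For the middle one, zero eigenvalues can occur only if $M<N$, and then $M\le\sqrt{MN}$.

To obtain (11), fix a $K$-dimensional subspace containing the range of $\mathbf W$. By (F1), the component of $\mathbf V$ in this subspace has norm at most $3\sqrt N$. The other component has all its singular values within $3\sqrt N$ of $\sqrt M$, and we take $\mathbf O$ to be its polar factor. In total, fewer than eight bounds from (F1) are used.

**Proof of (a).** We consider two cases.

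*Case 1: $M\le100N$.* A kept singular value exceeds $\sqrt M$, so it is reduced by at most $\sqrt M$. A discarded one with $i\le K$ is at most $\sqrt N/\epsilon+\sqrt M$. For $i>K$, $\sigma_i\le\|\mathbf V\|\le12\sqrt N$. Hence $\|\tilde{\mathbf X}-\mathbf{WH}\|\le(\epsilon^{-1}+24)\sqrt N$.

Take $\mathbf B=\mathbf W\mathbf G^{1/2}(\mathbf G+M\mathbf I)^{-1/2}$, which has the required Gram matrix. Since $0\le s-s^2/\sqrt{s^2+M}\le\sqrt M$, we have $\|\mathbf B-\mathbf W\|\le10\sqrt N$. Thus $\|\mathbf A-\mathbf B\|\le(\epsilon^{-1}+34)\sqrt N$.

*Case 2: $M>100N$.* Put $\mathbf X_0=\mathbf{WH}+\sqrt M\mathbf O$. Then

$$
\mathbf X_0^\top\mathbf X_0=\mathbf H^\top\mathbf G\mathbf H+M\mathbf I,\qquad\|\mathbf X-\mathbf X_0\|\le6\sqrt N .
$$

The smallest singular values of $\mathbf X_0$ and $\mathbf X$ are at least $\sqrt M$ and $0.4\sqrt M$. Define $\Phi(\mathbf X)=\mathbf X-M(\mathbf X^\dagger)^\top$, which applies $\sigma\mapsto\sigma-M/\sigma$ to all $N$ singular values. By (F2), $\|\Phi(\mathbf X)-\Phi(\mathbf X_0)\|\le51\sqrt N$. Moreover,

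$$
\Phi(\mathbf X_0)=\mathbf X_0\big(\mathbf I-M(\mathbf X_0^\top\mathbf X_0)^{-1}\big)=\mathbf{BH},\qquad\mathbf B=\mathbf X_0\mathbf H^\top\mathbf G(\mathbf G+M\mathbf I)^{-1},
$$

and $\mathbf B^\top\mathbf B=\mathbf G^2(\mathbf G+M\mathbf I)^{-1}$, as required.

Consider a term of $\Phi(\mathbf X)$ that is absent from $\tilde{\mathbf X}$. If $i\le K$ and $\sigma_i\ge\sqrt M$, its coefficient lies in $[0,\sqrt N/\epsilon)$. Otherwise Weyl's inequality gives $|\sigma_i-\sqrt M|\le6\sqrt N$, so $|\sigma_i-M/\sigma_i|\le21\sqrt N$. Thus $\|\mathbf A-\mathbf B\|\le(\epsilon^{-1}+72)\sqrt N$.

In both cases (a) follows, because $\epsilon^{-1}\ge100$.

**Proof of (b).** If no index is kept, then $\mathbf Z=\mathbf 0$. Otherwise, let $\mathbf P$, $\mathbf Q$, $\boldsymbol\Sigma$ and $\tilde{\boldsymbol\Sigma}$ collect the kept singular vectors and values. Put

$$
b=\|\mathbf Z\|=\|\tilde{\boldsymbol\Sigma}\mathbf Q^\top\mathbf H_\perp^\top\|,\qquad m=\min_{i\text{ kept}}\sigma_i\tilde\sigma_i\ge\epsilon^{-1}\max\{\sqrt{MN},N\}.
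$$

The bound on $m$ uses $\sigma_i\ge\max\{\sqrt M,\tilde\sigma_i\}$. It follows that $\|\boldsymbol\Sigma^{-1}\mathbf Q^\top\mathbf H_\perp^\top\|\le b/m$.

The form of the shrinkage function gives $\tilde{\boldsymbol\Sigma}\mathbf Q^\top=\boldsymbol\Sigma^{-1}\mathbf Q^\top(\mathbf X^\top\mathbf X-M\mathbf I)$. Substituting $\mathbf X=\mathbf X_1\mathbf H+\mathbf X_2\mathbf H_\perp$, we obtain

$$
\tilde{\boldsymbol\Sigma}\mathbf Q^\top\mathbf H_\perp^\top=(\mathbf X_1\mathbf H\mathbf Q\boldsymbol\Sigma^{-1})^\top\boldsymbol\Pi\mathbf X_2+\boldsymbol\Sigma^{-1}\mathbf Q^\top\mathbf H_\perp^\top(\mathbf X_2^\top\mathbf X_2-M\mathbf I).
$$

By (10), the second term has norm at most $8\epsilon b$. In the first term, the matrix

$$
\mathbf X_1\mathbf H\mathbf Q\boldsymbol\Sigma^{-1}=\mathbf P-\mathbf X_2\mathbf H_\perp\mathbf Q\boldsymbol\Sigma^{-1}
$$

has norm at most $1+3\epsilon b/\sqrt N$. Hence $b\le(1+2\epsilon)\sqrt N+12\epsilon b$, which gives $b\le(1+16\epsilon)\sqrt N$. The Frobenius bound follows because $\mathbf Z$ has rank at most $K$.

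**Proof of (c).** Let $\mathbf R$ be an orthogonal matrix of order $N-K$. Right multiplication by $\mathbf H^\top\mathbf H+\mathbf H_\perp^\top\mathbf R\mathbf H_\perp$ preserves the law of $\mathbf X$. It commutes with the map $\mathbf X\mapsto\tilde{\mathbf X}$, since the non-zero singular values are almost surely distinct. Therefore $\mathbf F=\tilde{\mathbf X}\mathbf H_\perp^\top$ has the same law as $\mathbf{FR}$.

We have $\mathbf z_j=\mathbf F\mathbf H_\perp\mathbf e_j$ and $\|\mathbf H_\perp\mathbf e_j\|\le1$. Put $b_0=(1+16\epsilon)\sqrt N$. Averaging over a uniformly distributed $\mathbf R$ gives

$$
\Pr(\mathcal E,\|\mathbf z_j\|\ge x)\le\Pr(\|\mathbf F\|\le b_0,\ \|\mathbf F\mathbf u\|\ge x)\le\Pr\Big(\sum_{i\le K}u_i^2\ge x^2/b_0^2\Big).
$$

Here $\mathbf u$ is uniform on the unit sphere of $\mathbb R^{N-K}$ and independent of $\mathbf F$. The last step uses $\operatorname{rank}\mathbf F\le K$. Now apply (F3) with $\sqrt{N-K}/b_0\ge1-17\epsilon$. ∎

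## Appendix B: Proof of Theorem 1

We work on $\mathcal E$. Put $r=2\sqrt N/\epsilon+11\sqrt{KN}$, so that $r\le\epsilon D_k$ for all $k$ by (7). Since $\mathbf B$ and $\overline{\mathbf W}$ have the same Gram matrix, all margins can be computed from $\mathbf B$.

**Finding a solution of (6).** The feasible pair $(\mathbf A,\mathbf H)$ has residual at most $2KN$. Weighted K-means has a polynomial-time 10-approximation [19], [5]. This settles the equal-scale model.

For the ray model we follow [5], with a constant adapted to signed data. Apply the 10-approximation to the normalized non-zero columns of $\tilde{\mathbf X}$, with weights $\|\tilde{\mathbf x}_j\|^2$. Let $\mathbf x$ be a unit vector. Its distance to the ray through $\mathbf c$ is at most $\|\mathbf x-\mathbf c\|$ for every $\mathbf c$, and is at least $\|\mathbf x-\mathbf c\|/2$ for every unit $\mathbf c$. The rays through the returned centers therefore have residual at most $10\cdot4\cdot2KN$. A zero center can be replaced by any unit vector.

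By Proposition 1(b), every solution of (6) satisfies

$$
\|\mathbf{AH}-\hat{\mathbf W}\hat{\mathbf H}\|_F\le(\sqrt{80}+\sqrt2)\sqrt{KN}\le11\sqrt{KN}. \tag{12}
$$

**Ray model.** The columns of $\mathbf{AH}$ in $\mathcal C_k$ are $\theta_j\mathbf a_k$, and $\sum_{j\in\mathcal C_k}\theta_j^2=1$. By (12), some fitted ray passes within $11\sqrt{KN}$ of $\mathbf a_k$, and hence within $r$ of $\mathbf b_k$. Call its unit vector $\hat{\mathbf w}_k$. Then

$$
\big\|\mathbf b_k-\|\mathbf b_k\|\hat{\mathbf w}_k\big\|\le2r,\qquad\Big\|\hat{\mathbf w}_k-\frac{\mathbf b_k}{\|\mathbf b_k\|}\Big\|\le2\epsilon\sin\frac{\psi_k}2 .
$$

For $l\neq k$, the angle between $\mathbf b_k$ and $\mathbf b_l$ is at least $\max\{\psi_k,\psi_l\}$. Consequently,

$$
\|\hat{\mathbf w}_k-\hat{\mathbf w}_l\|\ge2(1-2\epsilon)\sin(\psi_k/2)>0 .
$$

The selected rays are thus distinct, and they exhaust the $K$ fitted rays. This defines the renaming.

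For $j\in\mathcal C_k$, write $\tilde{\mathbf x}_j=\theta_j\|\mathbf b_k\|\hat{\mathbf w}_k+\mathbf y$. Then $\|\mathbf y\|\le3r\theta_j+\|\mathbf z_j\|\le3\epsilon d_j+\|\mathbf z_j\|$, and

$$
\frac{(\hat{\mathbf w}_k-\hat{\mathbf w}_l)^\top\tilde{\mathbf x}_j}{\|\hat{\mathbf w}_k-\hat{\mathbf w}_l\|}\ge\tfrac12\theta_j\|\mathbf b_k\|\,\|\hat{\mathbf w}_k-\hat{\mathbf w}_l\|-\|\mathbf y\|\ge(1-5\epsilon)d_j-\|\mathbf z_j\| .
$$

**Equal-scale model.** Put $\mathbf c_k=\mathbf b_k/\sqrt{n_k}$ and $d^{(k)}=D_k/\sqrt{n_k}$. Then $\|\mathbf c_k-\mathbf c_l\|\ge2\max\{d^{(k)},d^{(l)}\}$. By (12), some fitted center lies within $r/\sqrt{n_k}\le\epsilon d^{(k)}$ of $\mathbf c_k$, and these centers are distinct.

For $j\in\mathcal C_k$, we have $\|\tilde{\mathbf x}_j-\mathbf c_k\|\le\epsilon d_j+\|\mathbf z_j\|$. The distance from $\tilde{\mathbf x}_j$ to its own fitted center is therefore at most $2\epsilon d_j+\|\mathbf z_j\|$. Its distance to any other fitted center is at least $(2-2\epsilon)d_j-\|\mathbf z_j\|$.

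**Conclusion.** In both models, an error at $j$ requires $\|\mathbf z_j\|\ge(1-5\epsilon)d_j$. Proposition 1(c) then gives (8).

Finally, $((1-22\epsilon)d-\sqrt K)_+^2\ge(1-45\epsilon)d^2-K/\epsilon$. By Hölder's inequality, the probability of any error is at most

$$
8e^{-\epsilon^2N/2}+e^{K/(2\epsilon)}N^{45\epsilon}\Big(\sum_je^{-d_j^2/2}\Big)^{1-45\epsilon}. \tag{13}
$$

This tends to zero when the sum is at most $N^{-\gamma}$ and $\epsilon=\gamma/100$. ∎

## Appendix C: Proof of Theorem 2

Put $L=\log N$ and $\boldsymbol\delta_j=\mathbf h_j'-\mathbf h_j$. Samples with $d_j^2>2L$ contribute at most one to the sum in (a), and we delete them from $\mathcal J$.

Let $l$ be the nearest cluster of $k$. The smallest angle, or distance, at $l$ is no larger than that at $k$. Definition 2 therefore gives

$$
\|\mathbf h_j\|,\ \|\mathbf h_j'\|\le d_j/D=o\big(\sqrt{L/N}\big),\qquad j\in\mathcal J. \tag{14}
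$$

**A prior on the centroids.** If $M\le N$, take $\mathbf W^\circ=\mathbf W$. If $M>N$, take $\mathbf W^\circ=\boldsymbol\Theta\mathbf G^{1/2}/\sqrt M$, where $\boldsymbol\Theta$ is an $M\times K$ standard Gaussian matrix. By (F1), the first condition of Definition 3 fails with probability $e^{-\Omega(N^{1/3})}$.

**Lemma 1.** *Let $\mathbf H^\circ$ be obtained from $\mathbf H$ by replacing some columns by their alternatives, and suppose that $\boldsymbol\Lambda=\mathbf H^\circ\mathbf H^{\circ\top}\to\mathbf I$. Let $\mathbb E$ refer to the law of $\mathbf W^\circ\mathbf H^\circ+\mathbf V$, averaged over the prior. For an unreplaced $j\in\mathcal J$, let $R_j$ be the likelihood ratio for replacing column $j$ as well. There are numbers $\kappa_j=(1+o(1))d_j^2$ such that, uniformly over unreplaced $i\ne j$ in $\mathcal J$ and $s,t\in[0,1]$,*

$$
\log\mathbb E[R_i^sR_j^t]=-2s(1-s)\kappa_i-2t(1-t)\kappa_j+o(1). \tag{15}
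$$

*The same formula holds for a single factor.*

**Proof:** Put $\mathbf C=\mathbf G(\mathbf G+M\mathbf I)^{-1}$. We have

$$
\mathbf G=\overline{\mathbf W}^2+M\mathbf C,\qquad\mathbf 0\preceq\mathbf C\preceq\mathbf I,\qquad M\mathbf C^2\preceq\overline{\mathbf W}^2. \tag{16}
$$

In particular, for every $\boldsymbol\delta$,

$$
\boldsymbol\delta^\top\mathbf G\boldsymbol\delta\le\|\overline{\mathbf W}\boldsymbol\delta\|^2+\sqrt M\,\|\overline{\mathbf W}\boldsymbol\delta\|\,\|\boldsymbol\delta\|. \tag{17}
$$

*Case 1: $M\le N$.* The $R_j$ are independent likelihood ratios for Gaussian shifts. Thus (15) holds exactly with $\kappa_j=\|\mathbf W\boldsymbol\delta_j\|^2/4$. By (14) and (16), $0\le\kappa_j-d_j^2\le M\|\boldsymbol\delta_j\|^2/4=o(d_j^2)$.

*Case 2: $M>N$.* Replace $\mathbf G$, $\mathbf H^\circ$ and $\boldsymbol\delta_j$ by $\boldsymbol\Lambda^{1/2}\mathbf G\boldsymbol\Lambda^{1/2}$, $\boldsymbol\Lambda^{-1/2}\mathbf H^\circ$ and $\boldsymbol\Lambda^{-1/2}\boldsymbol\delta_j$, and redefine $\mathbf C$ and $\overline{\mathbf W}$ accordingly. This leaves the laws unchanged and makes the rows of $\mathbf H^\circ$ orthonormal. By (4), the numbers $\kappa_j=\|\overline{\mathbf W}\boldsymbol\delta_j\|^2/4$ equal $(1+o(1))d_j^2$.

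The rows of the data are independent centered Gaussian vectors with covariance $\mathbf I+\mathbf H^{\circ\top}\mathbf G\mathbf H^\circ/M$. The inverse of this matrix is

$$
\boldsymbol\Omega=\mathbf I-\mathbf H^{\circ\top}\mathbf C\mathbf H^\circ\preceq\mathbf I .
$$

Replacing column $j$ adds $(\mathbf e_j\mathbf f_j^\top+\mathbf f_j\mathbf e_j^\top)/\sqrt M$ to the covariance, where

$$
\mathbf f_j=\mathbf g_j+\frac{\boldsymbol\delta_j^\top\mathbf G\boldsymbol\delta_j}{2\sqrt M}\mathbf e_j,\qquad\mathbf g_j=\frac{\mathbf H^{\circ\top}\mathbf G\boldsymbol\delta_j}{\sqrt M}.
$$

By (14) and (17), $\|\mathbf f_j-\mathbf g_j\|=O(L/\sqrt N)$. Direct multiplication gives

$$
\boldsymbol\Omega\mathbf g_j=\sqrt M\,\mathbf H^{\circ\top}\mathbf C\boldsymbol\delta_j,\qquad \mathbf g_j^\top\boldsymbol\Omega\mathbf g_j=4\kappa_j .
$$

Together with (14) and (16), these identities show that, for unreplaced $i,j\in\mathcal J$,

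$$
\mathbf e_i^\top\boldsymbol\Omega\mathbf e_j=1_{\{i=j\}}+O(L/N),\qquad\mathbf e_i^\top\boldsymbol\Omega\mathbf f_j=O(L/\sqrt N),\qquad\mathbf f_j^\top\boldsymbol\Omega\mathbf f_j=4\kappa_j+o(1).
$$

By the Cauchy–Schwarz inequality, $\mathbf f_i^\top\boldsymbol\Omega\mathbf f_j=O(L)$. Put $\mathbf T_j=\boldsymbol\Omega^{1/2}(\mathbf e_j\mathbf f_j^\top+\mathbf f_j\mathbf e_j^\top)\boldsymbol\Omega^{1/2}/\sqrt M$. Then

$$
M\operatorname{tr}(\mathbf T_i\mathbf T_j)=2(\mathbf e_i^\top\boldsymbol\Omega\mathbf e_j)(\mathbf f_i^\top\boldsymbol\Omega\mathbf f_j)+2(\mathbf e_i^\top\boldsymbol\Omega\mathbf f_j)(\mathbf e_j^\top\boldsymbol\Omega\mathbf f_i)=8\kappa_j1_{\{i=j\}}+o(1). \tag{18}
$$

In particular, $\|\mathbf T_j\|_F=O(\sqrt{L/M})$. Write $s_i=s$ and $s_j=t$, and let $a$ range over $\{i,j\}$. Gaussian integration gives

$$
\log\mathbb E\prod_aR_a^{s_a}=-\frac M2\sum_as_a\log\det(\mathbf I+\mathbf T_a)-\frac M2\log\det\Big(\mathbf I+\sum_as_a\big[(\mathbf I+\mathbf T_a)^{-1}-\mathbf I\big]\Big).
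$$

On expanding the logarithms, the linear terms cancel, and we obtain

$$
\frac M4\Big(\Big\|\sum_as_a\mathbf T_a\Big\|_F^2-\sum_as_a\|\mathbf T_a\|_F^2\Big)+O\big(L^{3/2}/\sqrt M\big).
$$

Equation (18) now yields (15). ∎

Put $\mu_j=\mathbb E\sqrt{R_j}=e^{-\kappa_j/2+o(1)}$. Markov's inequality and (15), with exponents $1/2\pm s$, show that for $0<s\le1/2$ and $a>0$,

$$
\mathbb E\big[\sqrt{R_j}\,1_{\{|\log R_j|>a\}}\big]\le2\mu_j\exp\big(2s^2\kappa_j-sa+o(1)\big). \tag{19}
$$

**Proof of (b).** Apply Lemma 1 with $\mathbf H^\circ=\mathbf H$, and give equal prior weights to the two choices for column $j$. The smallest average error is $\frac12\mathbb E\min\{1,R_j\}$. Take $s=1/d_j$ and $a=d_j^{3/2}$ in (19). Then

$$
\mathbb E\min\{1,R_j\}\ge e^{-a/2}\,\mathbb E\big[\sqrt{R_j}\,1_{\{|\log R_j|\le a\}}\big]\ge(1-o(1))e^{-a/2}\mu_j=e^{-(1+o(1))d_j^2/2}.
$$

This is at least $N^{-2}$ for large $N$. By (14), both choices of $\mathbf H^\circ$ satisfy Definition 3. The prior mass outside $\mathcal U_\eta(\mathcal J)$ is $e^{-\Omega(N^{1/3})}$ and is therefore negligible.

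**Proof of (a).** Independently of $\mathbf W^\circ$ and of each other, replace the columns in $\mathcal J$ by their alternatives, each with probability $1/L$. Let $\mathcal J^\circ$ be the set of unreplaced indices in $\mathcal J$.

By (14), the expectation of $\|\boldsymbol\Lambda-\mathbf I\|$ is at most $4N/D^2\to0$. Markov's inequality shows that the following hold with probability tending to one:

- $o(N)$ columns are replaced;
- $\|\boldsymbol\Lambda-\mathbf I\|\le\sqrt N/D$;
- $\sum_{j\in\mathcal J^\circ}e^{-d_j^2/2}\ge N^\gamma/3$.

Thus the prior gives mass $1-o(1)$ to $\mathcal U_\eta(\mathcal J)$. Fix a replacement pattern with these three properties. The estimates below are uniform over such patterns.

Put $a=\gamma L/2$ and

$$
\mu=\sum_{j\in\mathcal J^\circ}\mu_j\ge N^{\gamma-o(1)},\qquad S=\sum_{j\in\mathcal J^\circ}\sqrt{R_j}\,1_{\{|\log R_j|\le a\}} .
$$

By (19) with $s=L^{-1/2}$, we have $\mathbb ES=(1-o(1))\mu$. Bounding the off-diagonal terms by (15) and the diagonal terms by the truncation gives

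$$
\mathbb ES^2\le(1+o(1))\mu^2+N^{\gamma/4}\mu=(1+o(1))\mu^2 .
$$

By Chebyshev's inequality, $S\ge\mu/2$ with probability tending to one. On that event, for large $N$,

$$
\sum_{j\in\mathcal J^\circ}R_j\ge N^{-\gamma/4}S\ge N^{\gamma/2}.
$$

Let $p_\star$ be the posterior probability of the true pattern. Replacing one further column $j$ multiplies the posterior probability by $R_j/(L-1)$. Hence $p_\star\le L/\sum_{j\in\mathcal J^\circ}R_j$, and so $\mathbb Ep_\star\to0$ under the joint law of the pattern and the data.

A partition corresponds to at most $K!$ patterns. If $p(\omega)$ denotes the posterior probability of pattern $\omega$, the average success probability of any estimator is at most

$$
K!\,\mathbb E\max_\omega p(\omega)\le K!\Big(\mathbb E\sum_\omega p(\omega)^2\Big)^{1/2}=K!\,(\mathbb Ep_\star)^{1/2}\to0 .
$$

This proves (a). ∎

## Appendix D: Proof of Corollary 1

If $d_\star^2\le(2-\gamma)\log N$, then $\sum_{j\in\mathcal J}e^{-d_j^2/2}\ge N^{\gamma/3}$ for large $N$, and Theorem 2(a) applies.

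For the other direction, we show that the margins are stable on $\mathcal U_\eta(\mathcal J)$. Let $\mathbf G^\circ=\mathbf W^{\circ\top}\mathbf W^\circ$ and $\boldsymbol\Lambda=\mathbf H^\circ\mathbf H^{\circ\top}$. In the semidefinite order, $\mathbf G^\circ+M\boldsymbol\Lambda^{-1}$ is within a factor $1\pm O(\eta+\zeta)$ of $\mathbf G+M\mathbf I$. Also, $\mathbf G^\circ-\mathbf G=\mathbf G^{1/2}\mathbf E\mathbf G^{1/2}$ with $\|\mathbf E\|\le\zeta$. By (17),

$$
\|(\mathbf G+M\mathbf I)^{-1/2}(\mathbf G^\circ-\mathbf G)\boldsymbol\delta\|\le\zeta\|\mathbf G^{1/2}\boldsymbol\delta\|\le\zeta M^{1/4}\big(\|\overline{\mathbf W}\boldsymbol\delta\|+\|\boldsymbol\delta\|\big).
$$

Since $\zeta M^{1/4}\to0$, formula (4) shows that the effective length of $\boldsymbol\delta$ changes by a factor $1+O(\eta)+o(1)$ whenever $\|\overline{\mathbf W}\boldsymbol\delta\|\ge D\|\boldsymbol\delta\|$.

In the equal-scale model, this inequality holds for all $\boldsymbol\delta=\mathbf e_k/\sqrt{n_k}-\mathbf e_l/\sqrt{n_l}$. In the ray model, the angle $\psi_{kl}$ between $\overline{\mathbf w}_k$ and $\overline{\mathbf w}_l$ satisfies

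$$
\sin\frac{\psi_{kl}}2=\min_{a,b\ge0,\ a+b>0}\frac{\|a\overline{\mathbf w}_k-b\overline{\mathbf w}_l\|}{a\|\overline{\mathbf w}_k\|+b\|\overline{\mathbf w}_l\|}.
$$

Hence the inequality holds for all $\boldsymbol\delta=a\mathbf e_k-b\mathbf e_l$ with $a,b\ge0$. The same formula then shows that these sines also change by a factor $1+O(\eta)+o(1)$.

In both models, the total margins and the margins of unreplaced samples therefore change by such a factor. So do the margins of replaced samples, because their two clusters are mutually nearest. If $d_\star^2\ge(2+\gamma)\log N$ and $\eta$ is small, all squared margins in the neighborhood are at least $(2+\gamma/2)\log N$ for large $N$. The bound (13) then tends to zero uniformly for every fixed $\epsilon\le\gamma/400$. ∎

## Appendix E: Proof of Proposition 2

The two non-zero eigenvalues of $\mathbf G$ are at least $nM^2$. Hence $\|\overline{\mathbf W}\boldsymbol\delta\|=(1-o(1))\|\mathbf W\boldsymbol\delta\|$, uniformly in $\boldsymbol\delta$. By the formula for the sines in Appendix D, both models have $d_\star=(1/2+o(1))\sqrt N$ and $D^2=\Omega(N^2)$. The claim about Algorithm 1 follows from (13).

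**K-means.** Let $\mathbf X_{12}$ consist of the first two clusters. Since $2n$ is a power of two, there is an orthogonal basis $\mathbf s_0,\dots,\mathbf s_{2n-1}$ of sign vectors in which $\mathbf s_0=\mathbf 1$ and $\mathbf s_1$ is the true split. For $i\ge1$, the K-means cost of the split $\mathbf s_i$ equals a quantity independent of $i$ minus

$$
\xi_i=\|\mathbf X_{12}\mathbf s_i\|^2/(2n).
$$

For $i\ge2$, the signal cancels, so the $\xi_i$ are independent $\chi^2_M$ variables. Thus $\max_{i\ge2}(\xi_i-M)/\sqrt M\to\infty$ in probability. The variable $\xi_1$ is non-central $\chi^2_M$ with parameter $nN/2=o(\sqrt M)$, so $(\xi_1-M)/\sqrt M$ is bounded in probability. With probability tending to one, some wrong partition therefore has K-means cost at least $\sqrt M=N^{5/2}$ below that of the true partition.

**ONMF.** The ONMF cost of a partition is at most its K-means cost. It suffices to show that the two costs of the true partition differ by $O(N)$ in probability.

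Write a true cluster as $\mathbf m\mathbf 1^\top+\mathbf V_c$, where $\mathbf m$ is its sample mean and $\mathbf V_c\mathbf 1=\mathbf 0$. Put $\mathbf E=\mathbf V_c\mathbf V_c^\top$. The K-means cost of this cluster is $\operatorname{tr}\mathbf E$. Its ONMF cost is at least

$$
n\|\mathbf m\|^2+\operatorname{tr}\mathbf E-\lambda_{\max}(n\mathbf m\mathbf m^\top+\mathbf E).
$$

With probability tending to one, $\|\mathbf E\|\le2M$ and $\|\mathbf m\|\ge M/2$. A Schur complement then gives

$$
\lambda_{\max}(n\mathbf m\mathbf m^\top+\mathbf E)-n\|\mathbf m\|^2\le\frac{\mathbf m^\top\mathbf E\mathbf m}{\|\mathbf m\|^2}+\frac{\|\mathbf E\|^2}{n\|\mathbf m\|^2-\|\mathbf E\|}.
$$

Since $\mathbf m$ and $\mathbf V_c$ are independent, the first term on the right is $\chi^2_{n-1}$. The second is $O(1/n)$. Summing over the three clusters completes the proof. ∎

## References

[1] S. Wang, T.-H. Chang, Y. Cui, and J.-S. Pang, "Clustering by orthogonal NMF model and non-convex penalty optimization," arXiv:1906.00570, 2019.

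[2] C. Ding, T. Li, W. Peng, and H. Park, "Orthogonal nonnegative matrix t-factorizations for clustering," in *Proc. KDD*, 2006.

[3] F. Pompili, N. Gillis, P.-A. Absil, and F. Glineur, "Two algorithms for orthogonal nonnegative matrix factorization with application to clustering," *Neurocomputing*, 2014.

[4] M. Asteris, D. Papailiopoulos, and A. G. Dimakis, "Orthogonal NMF through subspace exploration," in *Proc. NIPS*, 2015.

[5] M. Charikar and L. Hu, "Approximation algorithms for orthogonal non-negative matrix factorization," in *Proc. AISTATS*, 2021.

[6] Y. Lu and H. H. Zhou, "Statistical and computational guarantees of Lloyd's algorithm and its variants," arXiv preprint, 2016.

[7] M. Löffler, A. Y. Zhang, and H. H. Zhou, "Optimality of spectral clustering in the Gaussian mixture model," *Ann. Statist.*, 2021.

[8] C. Giraud and N. Verzelen, "Partial recovery bounds for clustering with the relaxed K-means," *Math. Stat. Learn.*, 2018.

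[9] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Ann. Statist.*, 2022.

[10] E. Abbe, J. Fan, and K. Wang, "An $\ell_p$ theory of PCA and spectral clustering," *Ann. Statist.*, 2022.

[11] X. Chen and Y. Yang, "Cutoff for exact recovery of Gaussian mixture models," *IEEE Trans. Inf. Theory*, 2021.

[12] C. Huang and Y. Gu, "Minimax-optimal spectral clustering with covariance projection for high-dimensional anisotropic mixtures," arXiv preprint, 2025.

[13] C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou, "Community detection in degree-corrected block models," *Ann. Statist.*, 2018.

[14] J. Hu and M. Wang, "Multiway spherical clustering via degree-corrected tensor block models," *IEEE Trans. Inf. Theory*, 2023.

[15] B. Efron and C. Morris, "Empirical Bayes on vector observations: An extension of Stein's method," *Biometrika*, 1972.

[16] M. Gavish and D. L. Donoho, "Optimal shrinkage of singular values," *IEEE Trans. Inf. Theory*, 2017.

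[17] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statist. Sinica*, 2007.

[18] J. P. Nkurunziza, F. Nahayo, and N. Gillis, "Orthogonal nonnegative matrix factorization with the Kullback-Leibler divergence," arXiv:2410.07786, 2024.

[19] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu, "A local search approximation algorithm for k-means clustering," *Comput. Geom.*, 2004.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[21] P.-Å. Wedin, "Perturbation theory for pseudo-inverses," *BIT*, 1973.

[22] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, 2003.
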